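\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\one}{\mathbf{1}}

\title{Distributed Agnostic Boosting with\\ Near-Optimal Error and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely a learner can approach the best error $\opt$ in a class of VC-dimension $d$ when noisy data is split adversarially among several entities. Earlier protocols with communication logarithmic in $1/\epsilon$ guarantee error $c\cdot\opt+\epsilon$ only for $c>2$. We give a boosting algorithm with error $(1+\alpha)\opt+\epsilon$ for every $\alpha>0$. It takes $O(\log\frac1\epsilon)$ rounds, transmits $\tilde O(\frac d\alpha\log\frac1\epsilon+\frac d{\alpha^2})$ examples, and runs in polynomial time given a centralized learner with excess error $O(\alpha)$. We also prove that $\tilde\Omega(d/\alpha^2)$ communication is necessary when $\epsilon\le\alpha$ and $d\ge4\log_2(1/\alpha)$, even for two entities and randomized improper protocols. In this range, the two results determine the tradeoff between error and communication up to logarithmic factors.
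\end{abstract}

\section{Introduction}
Training data is often collected at several sites, and the data at one site need not resemble the data at another. In the model of Balcan et al.~\cite{BBFM}, $k$ entities exchange messages with a center in order to learn a classifier for their combined data. Let $H$ be a class of VC-dimension $d$ whose best member has error $\opt$. Sending $O(d/\epsilon^2)$ random examples to the center gives error $\opt+\epsilon$. When $\opt=0$, boosting needs only $O(d\log\frac1\epsilon)$ examples~\cite{BBFM,DPSV}.

Chen, Balcan and Chau~\cite{CBC} carried the logarithmic dependence over to noisy data. They assume a centralized learner with excess error $\beta$. Their main theorem gives error
\[
\frac{4}{1-2\beta}\,\opt+\epsilon
\]
in $O(\log(1/\epsilon)/(1-2\beta)^2)$ rounds of $O(\frac d{\beta^2}\log\frac1\beta)$ examples each, and they ask whether the constant can be reduced. Filmus, Mehalel and Moran~\cite{FMM} observe that the analyses of \cite{BBFM,CBC} can be tuned to any factor above $2$, and list the approximation factor as an open direction. Their own protocol has factor $1$ on a finite sample, but its communication is linear in the \emph{number} of mistakes of the best hypothesis. In the centralized setting, Feldman~\cite{Feldman} attains the factor $1/(1-2\beta)$. His bound on the number of iterations is at least inversely proportional to the target error, so it does not give logarithmic communication.

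On the negative side, Kane, Livni, Moran and Yehudayoff~\cite{KLMY} show that error $\opt+\epsilon$ can require $\tilde\Omega(1/\epsilon)$ transmitted examples. They give an upper bound of order $\epsilon^{-2+2/(d+1)}$ for fixed $d$, up to logarithmic terms, and ask for the general tradeoff between the approximation factor, $\epsilon$ and $d$.

We show that every factor $1+\alpha$ is compatible with communication logarithmic in $1/\epsilon$, and that its price is essentially $d/\alpha^2$. The idea behind the upper bound is to use boosting to learn a \emph{region}. We start from a classifier with error $O(\opt+\epsilon)$ and find a region of mass $O(\opt+\epsilon)$ outside of which it is almost as good as the best hypothesis. Inside the region, additive accuracy $O(\alpha)$ is enough, and plain sampling provides it. Isolating a small region of disagreement is also central to Hanneke's work on agnostic active learning~\cite{Hanneke}. There the unlabeled data is freely available, whereas here the region must be found by communicating. Our contributions are the following.

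\begin{itemize}
\item For every $\beta<1/2$, we replace the factor $4/(1-2\beta)$ of \cite{CBC} by $(1+\alpha)/(1-2\beta)$ and keep the logarithmic dependence on $1/\epsilon$ (Theorem~\ref{thm:simple}). This comes arbitrarily close to Feldman's centralized factor.
\item Our main algorithm achieves the factor $1+O(\beta)$ in $O(\log\frac1\epsilon)$ rounds with $\tilde O(\frac d\beta\log\frac1\epsilon+\frac d{\beta^2})$ examples in total (Theorem~\ref{thm:main}). For small $\beta$ this improves both the error and the number of examples in \cite{CBC}. For two entities that can minimize empirical error exactly, the first term drops to $\tilde O(d\log\frac1\epsilon)$.
\item We prove a lower bound of $\tilde\Omega(d/(\alpha+\epsilon)^2)$ for error $(1+\alpha)\opt+\epsilon$, once $d$ is logarithmic in $1/(\alpha+\epsilon)$ (Theorem~\ref{thm:lower}). So the main algorithm is nearly optimal. Taking $\alpha=0$ shows that for error $\opt+\epsilon$, interaction saves at most logarithmic factors over random sampling.
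\end{itemize}

\section{Problem Setup}
We fix notation and record the sampling bounds we need, and then describe the communication model.

\subsection{Statistical learning problem}
For a distribution $D$ on $X\times\{-1,1\}$, let $err_D(h)=\Pr_D[h(x)\ne y]$ and $err_D(H)=\inf_{h\in H}err_D(h)$. A sample $S$ stands for the uniform distribution on it. A subset of $X$ also stands for the set of examples whose instance lies in it. We write $|\nu|$ for the total mass of a measure $\nu$, and $\nu|_V$ for its restriction to $V$. We use the same weak learner as \cite{BLM01,CBC}.

\begin{definition}
An algorithm is a $\beta$-weak agnostic learner if, on every finitely supported distribution $Q$, its output $h$ satisfies $err_Q(h)\le err_Q(H)+\beta$.
\end{definition}

Throughout, $H$ and all outputs of the weak learner lie in a class of VC-dimension at most $d$. To run the learner on a measure, or to sample from a measure, we first normalize it. For the zero measure no sample is drawn and any hypothesis of $H$ may be returned.

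Let $p$ and $\hat p$ denote the probability of a set and its frequency in $m$ independent draws. Each of the following standard statements holds with probability $1-\delta$ for all sets of a class simultaneously \cite[Sections 3 and 5]{BBL}.
\begin{itemize}
\item[(VC1)] If the class has VC-dimension $d$, then $|p-\hat p|=O(\sqrt{(d+\ln(1/\delta))/m})$.
\item[(VC2)] If the class has growth function $\Gamma$, then $p\le2\hat p+\rho$, $\hat p\le2p+\rho$ and $|p-\hat p|\le\sqrt\rho$, where $\rho=O((\ln\Gamma(2m)+\ln(2/\delta))/m)$.
\end{itemize}

\subsection{Extension to the distributed setting}
Entity $i\in[k]$ can sample from a distribution $D_i$, and the center must output a classifier for $D=\frac1k\sum_iD_i$. The classifier need not belong to $H$. As in \cite{CBC}, we count transmitted examples and words, and we charge $O(d)$ words for a weak hypothesis. A word has a number of bits logarithmic in the parameters.

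It suffices to design our algorithms for a finite sample. Each of them combines $M$ weak hypotheses by one of $2^{O(M)}$ fixed Boolean rules, where $M$ is polynomial in the parameters and independent of the sample size. The possible outputs therefore form a class of VC-dimension $O(dM\log M)$. Let all entities draw private samples $S_i$ of the same polynomial size, and let $S$ be their union. By (VC1), applied to each $D_i$, the errors on $S$ and on $D$ agree up to an arbitrarily small constant times $(1-2\beta)\epsilon$, for all possible outputs and all of $H$. From now on $\mu$ is the uniform measure on $S$, $h^*\in H$ minimizes $err_S$, and $\opt=err_S(h^*)$.

The center samples from a measure that is spread over the entities as in \cite{BBFM}. It collects the $k$ local masses, picks an entity for each draw in proportion to these masses, and requests the resulting numbers of examples.

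\medskip\noindent\textbf{Main goal.} Determine the communication needed to output $f$ with
\[
err_D(f)\le(1+\alpha)\,err_D(H)+\epsilon .
\]

\section{Distributed agnostic boosting}
We begin with a reweighting rule and its distributed implementation. We then apply the same rule to learn a region, which gives the main algorithm.

\subsection{Agnostic boosting: centralized version}
The algorithm of \cite{CBC} keeps its distributions smooth through a Bregman projection, following Kale~\cite{Kale}. Algorithm~\ref{alg:cap} instead caps each weight at $1$, in the spirit of MadaBoost~\cite{DW} and SmoothBoost~\cite{Servedio}. The weights start small, and any excess over the cap is discarded. The update is local to each example and requires no estimate of $\opt$. We state the rule for arbitrary sets $M_t$, because we use it in two different ways.

\begin{algorithm}[ht]
\caption{Capped multiplicative weights}\label{alg:cap}
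\begin{algorithmic}
\STATE \textbf{Input:} a finitely supported measure $\nu$; parameters $\lambda,\omega\in(0,\frac12]$ and $\theta\in[0,1-\lambda]$.
\STATE Set $w_1\equiv\omega$ and $T=\lceil\lambda^{-2}\ln(1/\omega)\rceil$.
\FOR{$t=1,\dots,T$}
\STATE Let $Q_t=w_t\nu$ and $W_t=|Q_t|$. Receive a set $M_t$.
\STATE Set $w_{t+1}=\min\{1,\ w_t\cdot(1+\lambda(\one_{M_t}-\theta-\lambda))\}$.
\ENDFOR
\STATE \textbf{Output:} the function $\bar M=\frac1T\sum_t\one_{M_t}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cap}
Let $L\ge0$, and suppose that $Q_t(M_t)\le\theta W_t+L$ in every round of Algorithm~\ref{alg:cap}. Then $W_t\le\max\{W_1,L/\lambda\}$ for all $t$, and
\[
\int(\bar M-\theta-3\lambda)_+\,d\nu\le L+2\lambda W_1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:cap}.

\subsection{Agnostic boosting: distributed version}
Take $M_t$ to be the set of mistakes of the $t$-th weak hypothesis. Then Theorem~\ref{thm:cap} bounds a hinge loss of the vote. We convert this into a bound on the error by choosing the threshold of the vote, a rounding device also used in \cite{KKMS}.

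\begin{theorem}\label{thm:simple}
Let $0\le\beta<\frac12$, $0<\alpha\le1$ and $0<\epsilon\le\frac12$, and put $\lambda=\alpha(1-2\beta)/16$. Given a $\beta$-weak agnostic learner, there is a polynomial-time protocol that with probability $1-\delta$ achieves error
\[
\frac{1+\alpha}{1-2\beta}\,err_D(H)+\epsilon .
\]
It uses $T=O(\lambda^{-2}\log\frac1\epsilon)$ rounds of $O(\lambda^{-2}(d+\log\frac T\delta))$ examples each, and $O(kdT)$ words in total.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:cap} with $\nu=\mu$, $\omega=\epsilon$ and $\theta=\beta+\lambda$, with each entity storing the weights of its own examples. In round $t$ the center samples from $Q_t$, runs the weak learner on the sample and broadcasts the result $h_t$. Let $M_t$ be the set of mistakes of $h_t$. By (VC1) and a union bound, in every round the sample estimates all errors to within $\lambda/2$. Since $Q_t\le\mu$,
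\[
Q_t(M_t)\le Q_t(h^*(x)\ne y)+(\beta+\lambda)W_t\le\opt+\theta W_t .
\]
With $b=\beta+4\lambda$, Theorem~\ref{thm:cap} gives $\int(\bar M-b)_+\,d\mu\le\opt+2\lambda\epsilon$.

Let $f_\tau(x)=1$ if at least a $\tau$ fraction of the $h_t(x)$ equal $1$, and let $f_\tau(x)=-1$ otherwise. Draw $\tau$ uniformly from $[b,1-b]$. An example with either label is misclassified with probability at most $(\bar M-b)_+/(1-2b)$. As $1-2b=(1-2\beta)(1-\alpha/2)$, some $\tau$ satisfies
\[
err_S(f_\tau)\le\frac{\opt+2\lambda\epsilon}{1-2b}\le\frac{1+\alpha}{1-2\beta}\,\opt+\frac\epsilon4 .
\]
There are $O(T)$ distinct classifiers $f_\tau$. The entities report their mistake counts for each, and the center picks the best.

The local masses are used only for sampling. If $m$ examples are sent in total, rounding these masses to relative precision $O(\delta/m)$ changes the law of the execution by $O(\delta)$ in total variation. So each mass takes $O(1)$ words.
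\end{proof}

\subsection{Agnostic boosting: localized version}
The total communication in Theorem~\ref{thm:simple} scales as $\alpha^{-4}$. We now reach the optimal exponent. Let $0<\epsilon\le\beta\le1/4$. After changing $\beta$ and $\epsilon$ by factors of at most $2$, we may assume that $1/\beta$ and $1/\epsilon$ are integers. For a large constant $K$, put
\[
\bar d=d+\ln\frac{\ln(1/\epsilon)}{\delta},\qquad
m_1=\Big\lceil\frac{K\bar d}{\beta}\ln\frac1\beta\Big\rceil,\qquad m_2=\frac{m_1}{\beta}.
\]

We first run the protocol of Theorem~\ref{thm:simple} with $\alpha=1$, treating the learner as $\frac14$-weak. This gives $f_0$ with
\[
\eta:=\max\{err_S(f_0),\epsilon\}\le4\,\opt+\epsilon .
\]
Write $\mu=P+N$, where $P$ is the restriction of $\mu$ to the mistakes of $f_0$. Thus $|P|\le\eta$. Flipping $f_0$ on a set $B\subseteq X$ lowers its error by the \emph{gain} $g(B)=P(B)-N(B)$. Let $\Delta_h=\{x:h(x)\ne f_0(x)\}$ and $A=\Delta_{h^*}$. Then
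\begin{equation}\label{eq:A}
err_S(f_0)-g(A)=\opt\qquad\text{and}\qquad N(A)\le\opt .
\end{equation}

We want a region of mass $O(\eta)$ that holds almost all the gain of $A$. Algorithm~\ref{alg:loc} builds candidate regions by greedily collecting sets whose gain looks positive under a downweighted copy of $N$. Boosting then raises the weights inside the collected sets. Algorithm~\ref{alg:main} does this twice. A cheap first call shrinks the region to mass $O(\eta/\beta)$, and a short second call shrinks it to mass $O(\eta)$.

\begin{algorithm}[ht]
\caption{Finding a region}\label{alg:loc}
\begin{algorithmic}
\STATE $\textsc{Peel}(G)$, for a measure $G$ on examples that $f_0$ classifies correctly:
\STATE \quad Start with $B=\emptyset$ and repeat:
\STATE \qquad Run the weak learner on $(\hat P+G)|_{X\setminus B}$ to get $h$.
\STATE \qquad If $(\hat P-G)(\Delta_h\setminus B)>\beta\eta$, set $B\leftarrow B\cup\Delta_h$. Otherwise return $B$.
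\medskip
\STATE $\textsc{Localize}(V,c,\omega,m)$:
\STATE \quad Run Algorithm~\ref{alg:cap} with $\nu=N|_V$, $\theta=\frac18$, $\lambda=\frac1{24}$ and initial weight $\omega$. In round $t$:
\STATE \qquad \textbf{Center:} draw $m$ examples from $Q_t$ and scale their empirical measure $\hat Q_t$ to mass $W_t$.
\STATE \qquad \textbf{Center:} compute $B_t=\textsc{Peel}(c\,\hat Q_t)$ and broadcast the hypotheses that define it.
\STATE \qquad \textbf{Each entity:} update the weights with $M_t=B_t$.
\STATE \quad Return the function $\frac1T\sum_t\one_{B_t}$ on $X$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Localized distributed agnostic boosting}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute $f_0$ and $\eta$, and announce the threshold that defines $f_0$.
\STATE Draw $m_2$ examples from $P$ and scale their empirical measure $\hat P$ to mass $|P|$.
\STATE Let $\phi=\textsc{Localize}(X,\beta,\epsilon,m_1)$ and $V=\{\phi\ge\frac12\}$.
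\STATE Let $\psi=\textsc{Localize}(V,\frac18,\frac\beta9,m_2)$. Put $R_\tau=V\cap\{\psi\ge\tau\}$ for $\tau\in[\frac12,1]$, and $R=R_{1/2}$.
\STATE Draw $m_2$ examples from $\mu|_R$. For each distinct $R_\tau$, run the weak learner on those lying in $R_\tau$ to get $h_\tau$.
\STATE \textbf{Output:} $f_0$ flipped on the set $\Delta_{h_\tau}\cap R_\tau$ that has the largest gain on this last sample.
\end{algorithmic}
\end{algorithm}

Let $\mathcal U$ be the class of unions of at most $1/\beta$ sets of the form $\Delta_h$.

\begin{lemma}\label{lem:peel}
The set $B=\textsc{Peel}(G)$ belongs to $\mathcal U$ and satisfies $G(B)\le\eta$ and
\[
\hat P(A\setminus B)\le G(A\setminus B)+\beta\eta+\beta(\eta+|G|).
\]
If the weak learner minimizes the error exactly, the last term can be omitted.
\end{lemma}

\begin{proof}
The pieces added to $B$ are disjoint, and $\hat P-G$ exceeds $\beta\eta$ on each. Since $|\hat P|\le\eta$, there are at most $1/\beta$ pieces, and $G(B)\le\hat P(B)\le\eta$.

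Under $(\hat P+G)|_{X\setminus B}$, the mistakes of a hypothesis $h$ have mass $\hat P(X\setminus B)-(\hat P-G)(\Delta_h\setminus B)$. Comparing the last hypothesis $h$ with $h^*$ gives
\[
(\hat P-G)(A\setminus B)\le(\hat P-G)(\Delta_h\setminus B)+\beta(\eta+|G|),
\]
without the last term for an exact minimizer. The stopping rule bounds the first term on the right by $\beta\eta$.
\end{proof}

The analysis uses five sampling guarantees.
\begin{itemize}
\item[(E1)] For all $B\in\mathcal U$: $P(A\setminus B)\le2\hat P(A\setminus B)+\beta\eta$.
\item[(E2)] In every round of steps 3 and 4, for all $B\in\mathcal U$: $Q_t(B)\le2\hat Q_t(B)+W_t/8$.
\item[(E3)] In every round of step 3: $\hat Q_t(A)\le2Q_t(A)+\beta W_t$.
\item[(E4)] In every round of step 4, for all $B\in\mathcal U$: $\hat Q_t(A\setminus B)\le2Q_t(A\setminus B)+\beta W_t$.
\item[(E5)] The sample of step 5, scaled to mass $\mu(R)$, estimates every $g(\Delta_h\cap R_\tau)$ to within $2\beta\mu(R)$.
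\end{itemize}
Each concerns a fresh sample and a class that is fixed before the sample is drawn. There are $O(\log\frac1\epsilon)$ samples, so we apply (VC2) with failure probability of order $\delta/\log\frac1\epsilon$. By Sauer's lemma, both $\mathcal U$ and $\{A\setminus B:B\in\mathcal U\}$ have $\ln\Gamma(2m)=O(\frac{\bar d}\beta\ln\frac{2em}{\bar d})$. For large $K$ this gives $\rho\le1/8$ when $m=m_1$ and $\rho\le\beta/8$ when $m=m_2$, which yields (E1), (E2) and (E4). Statement (E3) concerns a single set, so $m_1$ examples give $\rho\le\beta$. The sets $R_\tau$ are nested, so the class in (E5) has $\ln\Gamma(2m_2)=O(\bar d\ln\frac{2em_2}{\bar d})$, and $\sqrt\rho\le\beta$. Apply this to the $P$ part and the $N$ part of the gain. Thus all five hold with probability $1-O(\delta)$, and we assume them below.

\begin{lemma}\label{lem:loc}
Consider either call $\textsc{Localize}(V',c,\omega,m)$ in Algorithm~\ref{alg:main}, and suppose that $\omega N(V')\le\eta$. Then its output $\bar B$ satisfies $N(V'\cap\{\bar B\ge\frac12\})\le9\eta/c$. Moreover, in every round,
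\[
cW_t\le48\eta\qquad\text{and}\qquad P(A\setminus B_t)\le2c\,\hat Q_t(A\setminus B_t)+101\beta\eta .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:peel} and (E2) give $Q_t(B_t)\le W_t/8+2\eta/c$. Apply Theorem~\ref{thm:cap} with $L=2\eta/c$ and $W_1\le\eta$. It gives $W_t\le48\eta/c$. Since $\theta+3\lambda=1/4$, it also gives
\[
\tfrac14\,N(V'\cap\{\bar B\ge\tfrac12\})\le2\eta/c+\eta/12,
\]
which proves the first claim. Lemma~\ref{lem:peel} now gives $\hat P(A\setminus B_t)\le c\,\hat Q_t(A\setminus B_t)+50\beta\eta$, and (E1) gives the last claim.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le\beta\le1/4$. Given a $\beta$-weak agnostic learner, Algorithm~\ref{alg:main} runs in polynomial time and with probability $1-\delta$ achieves error
\[
(1+O(\beta))\,err_D(H)+\epsilon .
\]
It uses $O(\log\frac1\epsilon)$ rounds. In total it communicates
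\[
O\Big(\frac{\bar d}{\beta}\log\frac1\beta\log\frac1\epsilon+\frac{\bar d}{\beta^2}\log^2\frac1\beta\Big)\ \text{examples}
\quad\text{and}\quad O\Big(\frac{kd}{\beta}\log\frac1\epsilon\Big)\ \text{words}.
\]
If $k=2$ and both entities can minimize weighted error over $H$ exactly, the same error is achievable with $O(\bar d\log\frac1\epsilon+\frac{\bar d}{\beta^2}\log^2\frac1\beta)$ examples and words.
\end{theorem}

\begin{proof}
Put $\kappa=\beta(\opt+\eta)$. We show that each of steps 3, 4 and 5 loses only $O(\kappa)$ of the gain of $A$.

\emph{Step 3.} Lemma~\ref{lem:loc} applies with $c=\beta$, since $\epsilon N(X)\le\eta$. By (E3) and \eqref{eq:A},
\[
c\,\hat Q_t(A\setminus B_t)\le2\beta N(A)+\beta\,cW_t\le2\beta\,\opt+48\beta\eta .
\]
Hence $P(A\setminus B_t)=O(\kappa)$ for every $t$. A point outside $V$ is outside more than half of the sets $B_t$. Therefore
\begin{equation}\label{eq:coarse}
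N(V)\le9\eta/\beta\qquad\text{and}\qquad g(A\setminus V)\le P(A\setminus V)=O(\kappa).
\end{equation}

\emph{Step 4.} By \eqref{eq:coarse}, Lemma~\ref{lem:loc} applies again, with $c=1/8$. It gives $\mu(R)\le|P|+72\eta\le73\eta$. Let $A'=A\cap V$. Using (E4) and $Q_t\le N|_V$, we get in every round
\begin{equation}\label{eq:fine}
P(A'\setminus B_t)\le\tfrac12Q_t(A\setminus B_t)+O(\kappa)\le\tfrac12N(A'\setminus B_t)+O(\kappa).
\end{equation}
Draw $\tau$ uniformly from $[\frac12,1]$. A point $x\in V$ is outside $R_\tau$ with probability $\min\{1,2(1-\psi(x))\}$, which lies between $1-\psi(x)$ and $2(1-\psi(x))$. We use the upper bound for $P$ and the lower bound for $N$. By \eqref{eq:fine},
\[
\E_\tau\,g(A'\setminus R_\tau)\le\frac1T\sum_t\big(2P(A'\setminus B_t)-N(A'\setminus B_t)\big)\le O(\kappa).
\]
Together with \eqref{eq:coarse}, this shows that some $\tau$ satisfies $g(A\cap R_\tau)\ge g(A)-O(\kappa)$.

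\emph{Step 5.} For this $\tau$, the weak learner ensures that the estimated gain of $\Delta_{h_\tau}\cap R_\tau$ is at least that of $A\cap R_\tau$ minus $\beta\mu(R)$. By (E5), the selected set has true gain at least
\[
g(A\cap R_\tau)-5\beta\mu(R)\ge g(A)-O(\kappa).
\]
By \eqref{eq:A}, the output has error at most $\opt+O(\kappa)=\opt+O(\beta)(\opt+\epsilon)$ on $S$. Rescaling $\epsilon$ and $\delta$ by constants gives the stated bound.

\emph{Communication.} Step 1 takes $O(\log\frac1\epsilon)$ rounds of $O(\bar d)$ examples. Step 3 takes $O(\log\frac1\epsilon)$ rounds of $m_1$ examples. Steps 2, 4 and 5 take $O(\log\frac1\beta)$ rounds of $m_2$ examples. Each round broadcasts at most $1/\beta$ hypotheses. Every weight is $\omega$ or $1$ times a product of $O(\log\frac1\epsilon)$ fixed rational constants, so a local mass can be sent exactly in $O(1)$ words.

\emph{Two entities.} Only \eqref{eq:coarse} is needed from step 3, and we can obtain it in one exchange. The center forwards $\hat P$. Entity $i$ runs $\textsc{Peel}(\beta N_i)$ with an exact minimizer, where $N_i$ is its own part of $N$, and sends the resulting set $B^{(i)}$. Lemma~\ref{lem:peel} and (E1) give $N_i(B^{(i)})\le\eta/\beta$ and $P(A\setminus B^{(i)})\le2\beta\,\opt+3\beta\eta$. So $V=B^{(1)}\cap B^{(2)}$ satisfies \eqref{eq:coarse}.
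\end{proof}

An empirical risk minimizer is $\beta$-weak for every $\beta$. Taking $\beta$ to be a small constant times $\alpha$ therefore gives error $(1+\alpha)\,err_D(H)+\epsilon$ for every class of finite VC-dimension. The constant hidden in $O(\beta)$ is large, so Theorem~\ref{thm:simple} is preferable when $\beta$ is not small. The number of words per round is $O(kd/\beta)$, compared with $kd$ times a squared logarithm in \cite{CBC}.

\section{Lower bound}
We use the two-entity model of \cite{KLMY}, with randomization allowed. Each entity holds a finite sample. A \emph{message} is either one example from the sender's sample, however long its description, or one word. The output is an arbitrary classifier determined by the messages and the random coins. A lower bound here also applies to the model of Section 2, by taking $D_i$ uniform on the $i$-th sample.

\begin{theorem}\label{thm:lower}
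There is a constant $\zeta_0>0$ with the following property. Let $\alpha,\epsilon\ge0$ with $0<\zeta:=\alpha+\epsilon\le\zeta_0$, let $d\ge4\log_2(1/\zeta)$, and let words have $O(\log(d/\zeta))$ bits. Then there is a finite class $H$ of VC-dimension at most $d$ such that every two-entity protocol that achieves $err_S(f)\le(1+\alpha)\,err_S(H)+\epsilon$ with probability $2/3$ on every input must send, in the worst case,
\[
\Omega\Big(\frac{d}{\zeta^2\log(1/\zeta)\log(d/\zeta)}\Big)\ \text{messages}.
\]
\end{theorem}

We hide an instance of the $\ell_\infty$ gap problem of Bar-Yossef et al.~\cite{BJKS} in the means of two product distributions. The Hellinger argument in Lemma~\ref{lem:spike} is theirs. Two further facts are needed to turn it into a bound for learning. A transmitted example reveals only logarithmically many relevant bits (Lemma~\ref{lem:info}). And an improper learner gains little by combining the many coordinates on which the means differ slightly (Lemma~\ref{lem:noise}).

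\subsection{The hard instance}
Let $r$ be the largest even integer that is at most $1/(16\zeta)$. We take $\zeta_0$ small, so that $r$ is large. Put
\[
\ell=r^4,\qquad\sigma=r^{-2},\qquad s=\lfloor d/\log_2\ell\rfloor\ge1,\qquad n=(sr)^7 .
\]
The domain is $X=[s]\times\{-1,1\}^\ell$. A hypothesis picks a coordinate $q_p\in[\ell]$ in each \emph{block} $p\in[s]$ and maps $(p,u)$ to $u_{q_p}$. There are $\ell^s\le2^d$ hypotheses, so the VC-dimension is at most $d$.

Let $J=[s]\times[\ell]$. For $z\in[0,\frac12]^J$, the distribution $U_z$ on $X$ picks $p$ uniformly and then picks independent signs $u_q$ with means $z_{p,q}$. Independently for each $j\in J$, draw a uniform sign $\xi_j$ and an independent type $Y_j$. The type is $*$ (a \emph{spike}) with probability $1/\ell$, and otherwise it is uniform in $[r]$. Set
\[
(a_j,b_j)=\begin{cases}
(Y_j+\xi_j,\ Y_j)&\text{if $Y_j$ is odd},\\
(Y_j,\ Y_j+\xi_j)&\text{if $Y_j$ is even},\\
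(r,\ 1)&\text{if }Y_j=* .
\end{cases}
\]
The first entity gets $n$ independent points from $U_{\sigma a}$, labeled $+1$. The second gets $n$ independent points from $U_{\sigma b}$, labeled $-1$. Given $Y$, the vectors $a$ and $b$ are independent. Their conditional means $\bar a=\E[a\mid Y]$ and $\bar b=\E[b\mid Y]$ differ only at spikes, and there by $r-1$.

Let $\adv(f)$ be the average of $f$ on the first sample minus its average on the second, so that $err_S(f)=\frac12-\frac14\adv(f)$. Let $h\in H$ pick a spike in every block that has one, and the first coordinate in the other blocks. Then $\E\,\adv(h)\ge(1-1/e)(r-1)\sigma\ge1/(2r)$. On every input, with probability $2/3$ the output satisfies $\adv(f)\ge\adv(h)-4\zeta\ge\adv(h)-1/(4r)$. Hence
\begin{equation}\label{eq:adv}
\E|\adv(f)|\ge\frac23\,\E\Big(\adv(h)-\frac1{4r}\Big)_+\ge\frac1{6r}.
\end{equation}

Fix the coins so that \eqref{eq:adv} still holds, and make all messages public. The center has no input, so its messages can be omitted. Since $\log n=\Theta(\log(d/\zeta))$, we may take words to be elements of $[n]$, at the cost of a constant factor. We attach to each transmitted example its index in $[2n]$, and pad the protocol to exactly $C\ge1$ messages. We may assume $C\le sr^2$, as otherwise the theorem holds.

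Let $\Pi$ be the transcript. Its \emph{pattern} is the sequence of words and indices, without the examples themselves. There are at most $(3n)^C$ patterns. The quantity we track is the mutual information $\mathcal I=I(\xi;\Pi\mid Y)$, measured in nats.

\begin{lemma}\label{lem:info}
$\mathcal I=O(C\log n)$.
\end{lemma}

\begin{proof}
Given $Y$, define a reference law $\Pi_0$ as follows. Pick a pattern uniformly. Then, for each distinct index it names, draw an independent example from $U_{\sigma\bar a}$ or $U_{\sigma\bar b}$, according to the owner of the index. This law does not depend on $\xi$, so $\mathcal I\le\E\ln(\Pr[\Pi\mid\xi,Y]/\Pi_0(\Pi))$.

Let $\Lambda_i$ be the likelihood ratio $U_{\sigma a}/U_{\sigma\bar a}$ or $U_{\sigma b}/U_{\sigma\bar b}$, as appropriate, at the $i$-th of the $2n$ examples. The probability of a transcript is at most the probability that the named examples have the values it shows. Therefore
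\[
\frac{\Pr[\Pi\mid\xi,Y]}{\Pi_0(\Pi)}\le(3n)^C\prod_{i\text{ named}}\Lambda_i\le(3n)^C\Big(1+\sum_{i=1}^{2n}\Lambda_i\Big)^C .
\]
The $\chi^2$-divergence of a sign with mean $z\pm\sigma$ from a sign with mean $z\in[0,\frac12]$ is $\sigma^2/(1-z^2)\le\frac43\sigma^2$. Since $\ell\sigma^2=1$, we have $\E\Lambda_i\le(1+\frac43\sigma^2)^\ell<4$. Jensen's inequality gives $\mathcal I\le C\ln(3n)+C\ln(1+8n)$.
\end{proof}

\subsection{Bounding the advantage}
For the output $f$, let $F(z)=\E_{x\sim U_z}f(x)$. This function is multilinear and is determined by $\Pi$. Within block $p$, the functions $(u_q-z_{p,q})/(1-z_{p,q}^2)^{1/2}$ are orthonormal under $U_z$. The coefficients of $f(p,\cdot)$ on them are $s\,(1-z_{p,q}^2)^{1/2}\,\partial_{p,q}F(z)$. Bessel's inequality gives the first of the following bounds, and $|f|\le1$ gives the second. For all $z\in[0,\frac12]^J$,
\begin{equation}\label{eq:grad}
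\sum_{j\in J}(\partial_jF(z))^2\le2/s\qquad\text{and}\qquad|\partial_jF(z)|\le1/s .
\end{equation}
Split $\adv(f)=Z_1+Z_2+Z_3$ into the contributions of sampling, of the signs, and of the spikes:
\begin{align*}
Z_1&=\adv(f)-F(\sigma a)+F(\sigma b),\\
Z_2&=F(\sigma a)-F(\sigma\bar a)-F(\sigma b)+F(\sigma\bar b),\\
Z_3&=F(\sigma\bar a)-F(\sigma\bar b).
\end{align*}

\begin{lemma}\label{lem:noise}
$\E|Z_1|=O(r^{-2})$ and $\E|Z_2|=O\big(r^{-2}\sqrt{(\mathcal I+1)/s}\big)$.
\end{lemma}

\begin{proof}
For $Z_1$ we use the usual sample compression argument. Fix $a$, $b$ and a pattern. Consider the classifier output on the transcript obtained by filling in the examples that the pattern names, or a constant classifier if that transcript is illegal. It is independent of the unnamed examples. These contribute to its value of $Z_1$ a sum of at most $2n$ independent centered terms, each of size at most $2/n$. The named examples contribute at most $2C/n$. Hoeffding's inequality and a union bound over patterns give $\E|Z_1|=O(\sqrt{C\log n/n})$. This is $O(r^{-2})$, because $C\le sr^2$ and $n=(sr)^7$.

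For $Z_2$ we bound the bias of an adaptive choice by mutual information, as in \cite{RZ}. Fix $Y$ and a classifier, and view $Z_2$ as a function of a uniform $\xi$. It has mean zero by multilinearity. Flipping $\xi_j$ changes it by $2\sigma|\partial_jF(\sigma a)|$, by $2\sigma|\partial_jF(\sigma b)|$, or not at all. By \eqref{eq:grad}, the squared changes sum to at most $v=16\sigma^2/s$ at every point. Any mean-zero function on the discrete cube with this property satisfies $\Pr[|Z_2|>t]\le2e^{-t^2/v}$ \cite[Theorem 5.3]{BLM13}. Hence $\E e^{t|Z_2|}\le2e^{O(t^2v)}$ for all $t>0$.

Given $Y$, apply the Donsker--Varadhan inequality to the joint law of $(\xi,\Pi)$ and the product of its marginals. For the actual output this yields
\[
t\,\E|Z_2|\le\mathcal I+\ln2+O(t^2v).
\]
Take $t=\sqrt{(\mathcal I+1)/v}$.
\end{proof}

\begin{lemma}\label{lem:spike}
$\E|Z_3|=O\big(r^{-3}+r^{-2}\sqrt{\mathcal I/s}\big)$.
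\end{lemma}

\begin{proof}
We first show that the transcript hardly notices a spike at a typical coordinate. Let $\hel$ be the Hellinger distance, with $\hel^2(\Gamma,\Gamma')=1-\sum\sqrt{\Gamma\Gamma'}$. Total variation distance is at most $\sqrt2\,\hel$. If a uniform bit selects $\Gamma$ or $\Gamma'$, its mutual information with a draw from the selected law is at least $(\ln2)\,\hel^2(\Gamma,\Gamma')$ \cite{BJKS}.

Fix $j$, and let $Y_{-j}$ be the list of the other types. Let $\Gamma_{x,y}$ be the law of $(\Pi,Y_{-j})$ when $(a_j,b_j)$ is forced to equal $(x,y)$. The inputs that produce a given transcript form a product set, and the two samples are independent given $Y_{-j}$ and $(x,y)$. So the probability of each outcome under $\Gamma_{x,y}$ is a function of $x$ times a function of $y$. By the AM--GM inequality,
\[
\sqrt{\Gamma_{x,y}\Gamma_{x',y}}+\sqrt{\Gamma_{x,y'}\Gamma_{x',y'}}\ge2\sqrt{\Gamma_{x,y}\Gamma_{x',y'}}
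\]
at every outcome. Summing over outcomes gives
\begin{equation}\label{eq:Z}
\hel^2(\Gamma_{x,y},\Gamma_{x',y})\le2\,\hel^2(\Gamma_{x,y},\Gamma_{x',y'}).
\end{equation}

The non-spike values of $(a_j,b_j)$ form a path
\[
v_0=(0,1),\quad v_1=(2,1),\quad v_2=(2,3),\quad\dots,\quad v_r=(r,r+1).
\]
When $Y_j=i$, the sign $\xi_j$ selects between $v_{i-1}$ and $v_i$, and it is independent of $Y_{-j}$. Let $\mathcal I_j=I(\xi_j;\Pi\mid Y)$, and let $L_j=\sum_{i=1}^r\hel(\Gamma_{v_{i-1}},\Gamma_{v_i})$ be the length of the path. Then
\[
\mathcal I_j\ge\frac{(1-1/\ell)\ln2}{r}\sum_{i=1}^r\hel^2(\Gamma_{v_{i-1}},\Gamma_{v_i})\ge\frac{L_j^2}{2r^2}.
\]
The signs are independent given $Y$, so $\sum_j\mathcal I_j\le\mathcal I$. By Cauchy--Schwarz,
\begin{equation}\label{eq:L}
\frac1{s\ell}\sum_jL_j\le r\sqrt{\frac{2\mathcal I}{s\ell}} .
\end{equation}
Inequality \eqref{eq:Z}, applied to $v_0$ and $v_r$, gives $\hel(\Gamma_{0,1},\Gamma_{r,1})\le\sqrt2L_j$. So the spike law $\Gamma_{r,1}$ is within total variation distance $\sqrt2(1+\sqrt2)L_j\le4L_j$ of every $\Gamma_{v_i}$. The unconditional law of $(\Pi,Y_{-j})$ is a mixture of these laws and $\Gamma_{r,1}$, so it is also within $4L_j$ of $\Gamma_{r,1}$.

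Now integrate the gradient of $F$ along the segment from $\sigma\bar b$ to $\sigma\bar a$:
\[
Z_3=\frac{(r-1)\sigma}{s}\sum_j\one[Y_j=*]\,G_j,\qquad
G_j=s\int_0^1\partial_jF\big(\sigma\bar b+t\sigma(\bar a-\bar b)\big)\,dt .
\]
By \eqref{eq:grad}, $|G_j|\le1$ and $\sum_jG_j^2\le2s$, so $\frac1{s\ell}\sum_j|G_j|\le\sqrt{2/\ell}$. Since $F$ is multilinear, $\partial_jF$ does not depend on coordinate $j$. Thus $G_j$ is a function of $(\Pi,Y_{-j})$, and $\E[\,|G_j|\mid Y_j=*\,]\le\E|G_j|+4L_j$. With \eqref{eq:L} and $\Pr[Y_j=*]=1/\ell$, we obtain
\[
\E|Z_3|\le r\sigma\Big(\sqrt{\frac2\ell}+4r\sqrt{\frac{2\mathcal I}{s\ell}}\Big).
\]
Substituting $\sigma=r^{-2}$ and $\ell=r^4$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:adv} and Lemmas~\ref{lem:noise} and~\ref{lem:spike},
\[
\frac1{6r}\le O(r^{-2})\big(1+\sqrt{\mathcal I/s}\big).
\]
For large $r$ this forces $\mathcal I=\Omega(sr^2)$. Lemma~\ref{lem:info} then gives $C=\Omega(sr^2/\log n)$. Finally, $r=\Theta(1/\zeta)$, $s=\Omega(d/\log(1/\zeta))$ and $\log n=\Theta(\log(d/\zeta))$.
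\end{proof}

\section{Conclusions}
Communication logarithmic in $1/\epsilon$ is compatible with every approximation factor above $1$. For two entities, small $\alpha\ge\epsilon$ and $d\ge4\log_2(1/\alpha)$, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the worst-case cost of error $(1+\alpha)\opt+\epsilon$ is $d/\alpha^2$, up to factors polylogarithmic in $d/\epsilon$. This answers the question of \cite{CBC,FMM} on the approximation factor, and the tradeoff question of \cite{KLMY} in this range of $d$.

Several questions remain. Some condition on $d$ is unavoidable in Theorem~\ref{thm:lower}, because the upper bound of \cite{KLMY} has exponent below $2$ for fixed $d$. We do not determine the exponent in that regime. We also do not know whether the term $\frac d\beta\log\frac1\epsilon$ is necessary when there are many entities. Finally, can a protocol that uses only a $\beta$-weak learner, for a fixed $\beta$, attain the factor of Theorem~\ref{thm:simple} with communication scaling as $\alpha^{-2}$?

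\begin{thebibliography}{99}
\bibitem{BBFM} M.-F. Balcan, A. Blum, S. Fine, and Y. Mansour. Distributed learning, communication complexity and privacy. In \emph{COLT}, 2012.
\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 68(4):702--732, 2004.
\bibitem{BLM01} S. Ben-David, P. M. Long, and Y. Mansour. Agnostic boosting. In \emph{COLT}, 2001.
\bibitem{BBL} S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.
\bibitem{BLM13} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CBC} S.-T. Chen, M.-F. Balcan, and D. H. Chau. Communication efficient distributed agnostic boosting. In \emph{AISTATS}, 2016. arXiv:1506.06318.
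\bibitem{DPSV} H. Daum\'e III, J. M. Phillips, A. Saha, and S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. In \emph{ALT}, 2012.
\bibitem{DW} C. Domingo and O. Watanabe. MadaBoost: a modification of AdaBoost. In \emph{COLT}, 2000.
\bibitem{Feldman} V. Feldman. Distribution-specific agnostic boosting. In \emph{ICS}, 2010. arXiv:0909.2927.
\bibitem{FMM} Y. Filmus, I. Mehalel, and S. Moran. A resilient distributed boosting algorithm. In \emph{ICML}, 2022. arXiv:2206.04713.
\bibitem{Hanneke} S. Hanneke. Agnostic active learning is always better than passive learning. In \emph{NeurIPS}, 2025.
\bibitem{KKMS} A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 37(6):1777--1805, 2008.
\bibitem{Kale} S. Kale. Boosting and hard-core set constructions: a simplified approach. \emph{ECCC} TR07-131, 2007.
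\bibitem{KLMY} D. M. Kane, R. Livni, S. Moran, and A. Yehudayoff. On communication complexity of classification problems. In \emph{COLT}, 2019. arXiv:1711.05893.
\bibitem{RZ} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.
\bibitem{Servedio} R. A. Servedio. Smooth boosting and learning with malicious noise. \emph{J. Mach. Learn. Res.}, 4:633--648, 2003.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}
\begin{proof}
We estimate the weight discarded at the cap in two ways. Let
\[
e_t=\one_{M_t}-\theta-\lambda\in[-1,1],\qquad u_t=w_t(1+\lambda e_t),\qquad o_t=u_t-w_{t+1}=(u_t-1)_+ .
\]
By the assumption on $M_t$,
\[
W_{t+1}+\int o_t\,d\nu=W_t+\lambda\big(Q_t(M_t)-(\theta+\lambda)W_t\big)\le(1-\lambda^2)W_t+\lambda L .
\]
Induction gives $W_t\le\max\{W_1,L/\lambda\}$. Summing over $t$ gives
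\begin{equation}\label{eq:over}
\int\sum_to_t\,d\nu\le W_1+\lambda TL .
\end{equation}

Now fix one example. We have $o_t\ge\ln u_t-\ln w_{t+1}$, because both sides vanish if $u_t\le1$, and $u_t-1\ge\ln u_t$ otherwise. Also $\ln(1+\lambda e_t)\ge\lambda e_t-\lambda^2$, because $\lambda\le1/2$. Using $w_{T+1}\le1$ and $\ln(1/\omega)\le\lambda^2T$, we get
\[
\sum_to_t\ge\ln\omega-\ln w_{T+1}+\lambda T(\bar M-\theta-2\lambda)\ge\lambda T(\bar M-\theta-3\lambda).
\]
The left side is nonnegative, so the right side may be replaced by its positive part. Integrate, apply \eqref{eq:over}, and divide by $\lambda T$. Since $\lambda T\ge(\ln2)/\lambda\ge1/(2\lambda)$, the theorem follows.
\end{proof}

\end{document}
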